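\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bn}{\mathbf{n}}
\allowdisplaybreaks

\title{How many latent classes can be identified from sparse categorical data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The latent class model explains categorical responses by a few hidden groups, whose number is rarely known. We determine how many groups can be identified when each subject has a bounded expected number of nonzero responses. Every such model has a \emph{core}, obtained by merging some of its classes. If two models have the same core, their response matrices can be coupled to agree on all but a vanishing fraction of the items. If the cores differ, the models can be told apart even after a small constant fraction of the items is corrupted. The core is given by a variational formula, which yields a sharp sparsity threshold for each additional class. A penalized likelihood estimator finds the true number of classes whenever the model equals its core. No rank, separation, symmetry or balance condition is imposed. The same theorem classifies sparse stochastic block models up to $o(N)$ edge changes, which settles the finite-type case of a problem of Bollob\'as and Riordan.
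\end{abstract}

\section{Introduction}\label{sec1}
Surveys, tests and rating systems record the answers of $N$ subjects to $J$ items in a response matrix $R\in\{0,1,\ldots,M\}^{N\times J}$. In large applications most entries are zero, because a subject endorses or rates only a few items. The latent class model (LCM) \cite{goodman} assumes that the subjects fall into $K$ classes and that responses are independent given the classes. An analysis under this model begins with the choice of $K$.

Qing \cite{qing} introduced a sparsity parameter $\rho$ into the LCM. For $J$ of order $N$, known $K$ and a well-conditioned item parameter matrix of rank $K$, that paper shows that regularized spectral clustering is consistent when $\rho\gg\log(N)/N$. It selects $K$ by a modularity heuristic, and leaves open both a test of $K=1$ against $K>1$ and a rigorous way to determine $K$. Consistent estimators of $K$ have since been given under sufficient conditions \cite{lyugu,qinggof}. These results do not say when $K$ can be determined at all. The transition occurs at $\rho$ of order $1/N$, where a positive fraction of the subjects have only zero responses and no method labels almost everyone correctly.

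At this scale most of what is known concerns the stochastic block model. Spectral methods count the eigenvalues that exceed the Kesten--Stigum bound \cite{blm,lelevina,dong}. For two symmetric communities, Mossel, Neeman and Sly \cite{mns} showed that the parameters can be estimated above this bound and not below it. With more communities, structure can be detected below the bound \cite{banks}. Under a convexity hypothesis, Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a \cite{ckpz} found the exact threshold predicted in \cite{decelle}. These thresholds compare one model with a null model that has no classes. To determine $K$, one must compare a model with all other structured models. Bollob\'as and Riordan \cite{br} raised this problem for graphs, asking when two sparse inhomogeneous random graphs can be coupled to differ in $o(N)$ edges.

This article solves the comparison problem for models with finitely many classes. It makes three contributions.
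\begin{itemize}
\item We classify sparse latent class models (Theorem \ref{main}). Each model has a core, obtained by merging classes, and two models are indistinguishable exactly when their cores coincide. Unresolved splits of classes are thus the only source of non-identifiability. The theorem also covers block models on graphs and hypergraphs.
\item We give an estimator that recovers $K$, the class proportions and the distribution of the item parameters whenever the model equals its core (Theorem \ref{est}). It tolerates corrupted items and covers $K=1$.
\item We show that for $\rho=c/N$ there are finite thresholds $c_2\le\cdots\le c_K$ such that at least $k$ classes are identifiable if and only if $c>c_k$ (Corollary \ref{thresholds}).
\end{itemize}

Section \ref{sec2} describes the model. Section \ref{sec3} presents the estimator and the functional that defines the core. Section \ref{sec4} states the results and Section \ref{sec5} concludes. The proofs are in Appendix \ref{proofs}.

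\section{The latent class model (LCM)}\label{sec2}
Write $[m]=\{1,\ldots,m\}$. Subject $i$ belongs to class $\ell(i)\in[K]$, and class $k$ has $N_k$ members. Item $j$ has a $K\times M$ parameter matrix $\theta_j$. The entries of $R$ are independent, with
\begin{align}\label{lcm}
\PP(R(i,j)=r)=\frac{\theta_j(\ell(i),r)}{N},\qquad r\in[M],
\end{align}
and $R(i,j)=0$ otherwise. The Binomial model of \cite{qing} has expected responses $\rho B(j,k)$. For $\rho=c/N$ it is the case $\theta_j(k,1)=cB(j,k)+O(1/N)$ and $\theta_j(k,r)=O(1/N)$ for $r\ge2$. Equation (\ref{lcm}) also covers rating data in which $0$ means no rating.

\begin{assum}\label{A1}
The numbers $K$, $M$ and $b\ge1$ are fixed, and $\theta_j\in[0,b]^{K\times M}$. As $N\to\infty$, we have $J/N\to\alpha\in(0,\infty)$ and $N_k/N\to p_k>0$, and the empirical distribution of $\theta_1,\ldots,\theta_J$ converges weakly to a law $\nu$.
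\end{assum}

We call $\cM=(p,\nu)$ the \emph{profile} of the model. Models that we compare share $N$, $J$ and $M$.

Let $\cP$ be a partition of $[K]$. For a block $S$, let $p(S)$ be its mass and $p^S$ the law $p$ conditioned on $S$. Put $\theta^{\cP}(S,r)=\sum_kp^S_k\theta(k,r)$. The \emph{merged profile} $\cM/\cP$ has the blocks as classes, proportions $p(S)$, and the law of $\theta^{\cP}$ under $\nu$ as item law. The partition is \emph{equitable} if
\begin{align}\label{equi}
\E_\nu[\theta(k,r)\mid\theta^{\cP}]=\theta^{\cP}(S,r)\qquad\text{for all }k\in S\in\cP,\ r\in[M].
\end{align}

\begin{defin}
Two models are \emph{indistinguishable} if their response matrices, after a uniform shuffle of rows and columns, can be coupled so that the expected number of differing columns is $o(N)$.
\end{defin}

This is the analogue of essential equivalence in \cite{br}. No procedure that is insensitive to a vanishing fraction of the items can separate indistinguishable models.

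\section{Methods}\label{sec3}
We first rewrite the response matrix as a list of factors. We then give the estimator and a measure of the strength of the latent structure.

\subsection{Factor models}
Fix a set of \emph{types} $t$, with arities $d_t\ge1$ and rates $\omega_t>0$. We require finitely many types of each arity and $\sum_t\omega_tC^{d_t}<\infty$ for every $C$. A \emph{factor model} $A=(p,\psi)$ consists of a positive probability vector $p$ on $[K]$ and weights $\psi_t:[K]^{d_t}\to[0,b^{d_t}]$. To sample it, draw labels $\sigma_1,\ldots,\sigma_N$ independently from $p$. Then, independently for each $t$ and $I\in[N]^{d_t}$, include
\[
\mathrm{Poisson}\big(\omega_tN^{1-d_t}\psi_t(\sigma_I)\big)
\]
copies of the \emph{factor} $(t,I)$. Only the multiset $G$ of factors is observed. Its law is $P_A$, and $Q$ is the law when $\psi\equiv1$. The number $\lambda=\sum_t\omega_td_t\|\psi_t\|_\infty$ bounds the expected degree of a subject. A model is \emph{finite} if it has finitely many types, and \emph{positive} if all weights are positive.

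The distance $|G\triangle G'|$ is the number of insertions and deletions that turn $G$ into $G'$. Put
\[
d_N(A,A')=N^{-1}\inf\E|G\triangle G'|,
\]
where the infimum is over couplings of $P_A$ and $P_{A'}$. We write $A\approx A'$ if $d_N(A,A')\to0$.

Extend $\psi_t$ multilinearly to vectors in $\mathbb R^K$, identifying $k$ with the unit vector $e_k$. The merged model $A/\cP$ has proportions $p(S)$ and weights $\psi_t(p^{S_1},\ldots,p^{S_d})$. The partition is \emph{equitable} if these weights do not change when any one argument $p^{S_l}$ is replaced by $e_k$ with $k\in S_l$.

Turn each nonzero column of $R$ into a factor by listing its nonzero entries in random order. The responses form the type $t=(r_1,\ldots,r_d)$ and the subjects form $I$. Call the result $G(R)$. The factor model of a profile $(p,\nu)$ is
\begin{align}\label{psi}
\omega_t=\frac{\alpha}{d!},\qquad \psi_t(k_1,\ldots,k_d)=\int e^{-\sum_{k,r}p_k\theta(k,r)}\prod_{l=1}^d\theta(k_l,r_l)\,\nu(d\theta).
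\end{align}
Let $A_N$ be the model (\ref{psi}) built from $J/N$, $(N_k/N)_k$ and the empirical item law.

\begin{lem}\label{reduce}
Under Assumption \ref{A1}, with the subjects shuffled, the following hold.
\begin{description}
\item[(1)] For $D\le\log\log N$, the factors of arity at most $D$ in $G(R)$ and in a sample of $A_N$ can be coupled at expected distance $N^{1/2+o(1)}$.
\item[(2)] $G(R)$ can be coupled with a sample of (\ref{psi}) at expected distance $o(N)$. So two latent class models are indistinguishable if and only if their factor models satisfy $A\approx A'$.
\item[(3)] The factor model determines the profile. The two notions of merging agree, and so do the two notions of equitability.
\end{description}
\end{lem}

The \emph{regularized model} $A^{[D]}$ keeps the types of arity at most $D$ and has weights $\psi^{[D]}_t=(1-1/D)\psi_t+1/D$. It is finite and positive. Step 1 of Algorithm \ref{alg} turns a sample of $A$ into a sample of $A^{[D]}$.

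\subsection{Algorithm}
The estimator maximizes a penalized likelihood in which labels and item parameters are integrated out. Penalties of this kind were used for block models of diverging degree in \cite{wangbickel}.

\begin{algorithm}[h]
\caption{\textbf{LCA-PML} (penalized marginal likelihood)}\label{alg}
\begin{algorithmic}[1]
\Require Response matrix $R$, bound $b$, and an integer $D$. Set $\omega_t=J/(Nd_t!)$.
\Ensure Number of classes $\hat K$ and profile $\hat\cM$.
\State From $G(R)$, discard the factors of arity above $D$ and delete each remaining factor with probability $1/D$. Add Poisson$(\omega_tN^{1-d_t}/D)$ copies of each $(t,I)$ with $d_t\le D$. Call the result $\hat G$.
\State For a profile $(p,\nu)$ with $k$ classes and $\nu$ on $[0,b]^{k\times M}$, compute $\psi$ by (\ref{psi}) and put
\[
\cZ(p,\nu)=\sum_{\sigma\in[k]^N}\prod_ip_{\sigma_i}\prod_{(t,I)\in\hat G}\psi^{[D]}_t(\sigma_I)\,\exp\Big(-\sum_{t:d_t\le D}\sum_{I}\omega_tN^{1-d_t}\big(\psi^{[D]}_t(\sigma_I)-1\big)\Big).
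\]
\State Return a maximizer of $\log\cZ(p,\nu)-kN/D$ over $k\le D$ and $(p,\nu)$, allowing zeros in $p$.
\end{algorithmic}
\end{algorithm}

\subsection{Quantifying the strength of the latent structure}
Let $A$ be finite, and let $u$ be a law with mean $p$ on the probability simplex of $\mathbb R^K$. A \emph{branch} $y=(t,l,(m_j)_{j\ne l})$ consists of a type, a slot $l\in[d_t]$, and a point of the simplex for each other slot. Its weight is $g_y(k)=\psi_t(m_1,\ldots,e_k,\ldots,m_{d_t})$, with $e_k$ in slot $l$. Let $\mu_u$ give mass $\omega_t$ to each pair $(t,l)$ and draw the $m_j$ independently from $u$. For a Poisson process $\Pi$ of intensity $\mu_u$, put
\begin{align}\label{L}
L(k)=p_k\,e^{-\int(g_y(k)-1)\mu_u(dy)}\prod_{y\in\Pi}g_y(k),\qquad |L|=\sum_kL(k).
\end{align}
The exponent does not depend on $u$, and $\E L=p$. Let $Tu$ be the law of $L/|L|$ after reweighting by $|L|$. This is the belief propagation recursion. With $h(z)=z\log z-z+1$, put
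\begin{align*}
\cH_t(u_1,\ldots,u_{d_t})&=\E\,h(\psi_t(m_1,\ldots,m_{d_t})),\qquad m_l\sim u_l\text{ independent},\\
\cB(u)&=\E\,h(|L|)-\sum_t(d_t-1)\,\omega_t\,\cH_t(u,\ldots,u),\qquad f(A)=\max_{u:\,Tu=u}\cB(u).
\end{align*}
The maps $T$ and $\cB$ are weakly continuous, jointly with the rates, because $|L|\le C^{1+|\Pi|}$. So fixed points exist and the maximum is attained.

\begin{lem}\label{bethe}
Let $A$ be finite and positive.
\begin{description}
\item[(1)] $N^{-1}\KL(P_A\|Q)\to f(A)$.
\item[(2)] If $\cP$ is equitable, then $f(A/\cP)\le f(A)$ and
$\limsup_Nd_N(A,A/\cP)^2\le8\lambda\,\big(f(A)-f(A/\cP)\big)$.
\end{description}
\end{lem}

Statement (1) is the prediction of the cavity method \cite{decelle}, and here it is a step toward (2) and Theorem \ref{main}. It was proved under convexity in \cite{ckpz}, with further cases in \cite{gp} and a conditional fixed point representation in \cite{dm}. These results do not cover our models, so we give a full proof.

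For a general factor model, define its \emph{strength} as $f^*(A)=\lim_{D\to\infty}f(A^{[D]})$. The limit exists because the sequence is bounded and, by (1) and data processing, nondecreasing.

\begin{defin}
Among the equitable partitions $\cP$ with $f^*(A/\cP)=f^*(A)$, choose one with the fewest blocks. The \emph{core} of $A$ is $A^\flat=A/\cP$, and $K^\flat$ is its number of classes. For a profile we write $\cM^\flat=\cM/\cP$.
\end{defin}

\section{Main results}\label{sec4}
The first theorem shows that the core is exactly what sparse data reveal about a model.

\begin{thm}\label{main}
The core is unique up to relabeling of its classes. Let $A$ and $A'$ be factor models with the same types and rates and any numbers of classes.
\begin{description}
\item[(1)] If their cores agree up to relabeling, then $d_N(A,A')\to0$.
\item[(2)] Otherwise $\liminf_Nd_N(A,A')>0$. In this case there are $\varepsilon>0$ and a test between the two models whose error probabilities tend to zero even if an adversary changes $\varepsilon N$ factors.
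\end{description}
In particular, two latent class models satisfying Assumption \ref{A1} are indistinguishable if and only if their profiles have the same core.
\end{thm}

The definition of the core involves only the finitely many mergings of $A$. The theorem says that no other model with fewer than $K^\flat$ classes can imitate $A$, whatever its parameters.

\begin{thm}\label{est}
Let Assumption \ref{A1} hold, and let $D=D_N\to\infty$ with $D\le\log\log N$. Run Algorithm \ref{alg} after an adversary has changed at most $N/D^3$ columns of $R$.
\begin{description}
\item[(1)] $\PP(K^\flat\le\hat K\le K)\to1$.
\item[(2)] If $K^\flat=K$, then $\PP(\hat K=K)\to1$, and $\hat\cM\to\cM$ in probability up to relabeling.
\item[(3)] For any $K^\flat$, if $D_N$ grows slowly enough, then $\PP(\hat K=K^\flat)\to1$ and $\hat\cM\to\cM^\flat$ in the same sense. The required rate may depend on the model.
\end{description}
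\end{thm}

Rejecting $K=1$ when $\hat K>1$ is therefore a consistent test against every model that is distinguishable from the one-class models. To see the effect of sparsity, let $\cM_c$ be the profile in which $\theta$ is replaced by $c\theta$. In the Binomial model this is $\rho=c/N$.

\begin{cor}\label{thresholds}
Suppose that $\nu(\theta(k,\cdot)\ne\theta(k',\cdot))>0$ for all $k\ne k'$. For $2\le k\le K$, let
\[
c_k=\sup\{c>0:\ f^*(\cM_c/\cP)=f^*(\cM_c)\text{ for some equitable }\cP\text{ with fewer than }k\text{ blocks}\},
\]
with $\sup\emptyset=0$. Then $c_2\le\cdots\le c_K<\infty$, and the core of $\cM_c$ has at least $k$ classes if and only if $c>c_k$. Hence Algorithm \ref{alg} finds $K$ for every $c>c_K$, and for every $c\le c_K$ the model is indistinguishable from one with fewer classes. For small $c$, $K^\flat$ is the least number of blocks of an equitable partition.
\end{cor}

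For example, the simulations of \cite{qing} use equal proportions and independent uniform entries $B(j,k)$. There the one-block partition is equitable by symmetry, so $0<c_2\le c_K<\infty$.

\begin{rem}
A sparse stochastic block model is, up to $O(1)$ edges, a factor model with one type of arity two and symmetric weights. So two finite-type kernels are essentially equivalent in the sense of \cite{br} if and only if they have the same core.
\end{rem}

The proof of Theorem \ref{main} has two parts. For the first, we mark the data with discretized belief propagation messages and show that the marked data are nearly uniform given their degrees. Two models with the same marks and the same strength are then close. This follows the pattern of Ornstein's finitely determined processes \cite{ornstein}. For the second, we place the labels of two indistinguishable models on one data set. Both must predict the responses of a new subject in the same way. The predictions are finite mixtures of Poisson processes, and the uniqueness of such mixtures matches the classes of the two models.

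\section{Conclusion}\label{sec5}
A sparse latent class model can be identified up to its core and no further. The classes appear at sharp sparsity thresholds, and one estimator finds all of them above the last threshold.

Three questions remain. First, our impossibility statement allows $o(N)$ items to change. We do not prove that a model and its core are contiguous away from the thresholds, which would extend it to all procedures. Second, Algorithm \ref{alg} takes exponential time, and the gaps conjectured in \cite{decelle} suggest that efficient methods cannot always reach $c_K$. Third, the grade of membership model has a continuum of latent types and needs a different notion of merging.

\appendix
\section{Proofs under LCM}\label{proofs}
We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. A conditional divergence $\KL(X\mid Y)$ is the expected divergence of the law of $X$ given $Y$ from the law of $X$ under $Q$. Three elementary facts are used.
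\begin{description}
\item[(F1)] For models on the same classes, coupling labels and Poisson variables gives $d_N(A,A')\le\sum_t\|\omega_t\psi_t-\omega'_t\psi'_t\|_\infty+C\|p-p'\|_1$.
\item[(F2)] Regularizing coupled samples together gives $d_N(A^{[D]},A'^{[D]})\le d_N(A,A')$. Also $d_N(A,A^{[D]})\to0$ as $D\to\infty$, uniformly in $N$ and in $A$ for fixed $b$.
\item[(F3)] If $\varphi$ is $1$-Lipschitz for $|G\triangle G'|$, then $P_A(|\varphi-\E\varphi|\ge\varepsilon N)\le4e^{-\gamma N}$, where $\gamma>0$ depends only on $\varepsilon$ and a bound on $\lambda$.
\end{description}
For (F3), a $1$-Lipschitz function of a Poisson process of total intensity at most $m$ exceeds its mean by $z$ with probability at most $\exp(-\frac z2\log(1+z/m))$ \cite{wu}. Apply this given $\sigma$. One label changes $\E[\varphi\mid\sigma]$ by at most $\lambda$, so the bounded differences inequality gives the rest.

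\subsection{Proof of Lemma \ref{reduce}}
\begin{proof}
For (1), sort the factors by their pattern $(t,k_1,\ldots,k_d)$ of type and classes. There are $N^{o(1)}$ patterns with $d\le D$. In $G(R)$, the count of a pattern is a sum of $J$ independent indicators. Its mean is $N\omega_t\psi_t(k_1,\ldots,k_d)\prod_lp_{k_l}$, computed in $A_N$, times $1+O(D^2/N)$. In $A_N$ with the same labels, the count is Poisson with that mean. The counts thus differ by $N^{1/2+o(1)}$ in expectation. Given the counts, the subjects of each factor are uniform in their classes. They are drawn without replacement in $G(R)$ and with replacement in $A_N$, which matters with probability $O(D^2/N)$. Passing to independent labels changes $O(\sqrt N)$ labels, and so $O(\sqrt N)$ factors, in expectation.

For (2), the expected number of columns with more than $D$ nonzero entries is at most $JMb/D$. Combine this with (1) and (F1). A matrix with shuffled columns carries the same information as the multiset of its nonzero columns, which gives the second claim.

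For (3), the weights (\ref{psi}) are all the moments of positive degree of $e^{-\sum p_k\theta(k,r)}\nu(d\theta)$. They determine $\nu$ away from $0$, and hence $\nu$. The exponential is a function of $\theta^\cP$ and is unchanged by merging. So the mergings agree, and equitability is equivalent to (\ref{equi}) because polynomials in $\theta^\cP$ are dense.
\end{proof}

\subsection{Proof of Lemma \ref{bethe}}
All models in this subsection are finite.

\subsubsection{Counting marked data}
The \emph{labeled tree} of $A$ has a root $o$ with label $\sigma_o\sim p$. For each $(t,l)$ and $(k_j)_{j\ne l}$, a vertex with label $k_l$ lies in slot $l$ of Poisson$(\omega_t\psi_t(k_1,\ldots,k_d)\prod_{j\neq l}p_{k_j})$ child factors. Their other slots hold new vertices with labels $k_j$. By the usual exploration argument, the labeled neighborhoods of any fixed number of subjects converge to independent copies of this tree. Local statistics therefore obey the law of large numbers.

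Let $X$ be a function of the labeled tree with finitely many values. It is \emph{local} if it depends on boundedly many generations. Let $X_v$ be its value on the subtree of $v$, and let $u_X$ be the law of $\PP(\sigma_o=\cdot\mid X)$. Let $W$ count the factors at the root according to $y=(t,l,(X_{v_j})_{j\ne l})$, where the $v_j$ are the children in the factor.

For local $X$, mark each slot of each factor of $G$ by the value of $X$ on the labeled neighborhood of its subject after that factor is deleted. Use a default value if the neighborhood is not a tree. The \emph{color} of a factor is $\kappa=(t,x_1,\ldots,x_d)$, its type and marks. Let $\bn_i(\kappa,l)$ count the factors of color $\kappa$ with subject $i$ in slot $l$, and put $\bn=(\bn_i)_{i\le N}$. List the marked factors in random order. Let $\Delta_N\ge0$ be the expected divergence of the law of this list given $\bn$ from the uniform law on all marked lists with counts $\bn$.

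The next bound is of the type behind Bowen's $f$-invariant \cite{bowen} and the entropy of Bordenave and Caputo \cite{bc}.

\begin{lem}\label{count}
For local $X$ we have $\KL(P_A\|Q)\ge\Delta_N+N\Psi-o(N)$, where $\Psi$ depends only on the rates and the limit law of $\bn_1$, and $\Psi\ge\cB(u_X)-\lambda H(X\mid W)$.
\end{lem}
\begin{proof}
Let $n_\kappa$ be the number of factors of color $\kappa$. The number of marked lists with counts $\bn$, and the $Q$-probability of the unmarked list, are
\[
\Gamma=\frac{|G|!\prod_\kappa(n_\kappa!)^{d_\kappa-1}}{\prod_{i,\kappa,l}\bn_i(\kappa,l)!},\qquad Q_0=\frac{e^{-N\sum_t\omega_t}}{|G|!}\prod_\kappa(\omega_\kappa N^{1-d_\kappa})^{n_\kappa}.
\]
The entropy of the unmarked list is at most that of the marked list, which is at most $NH(\bn_1)+\E\log\Gamma-\Delta_N$. Hence
\[
\KL(P_A\|Q)\ge\Delta_N-NH(\bn_1)-\E\log(\Gamma Q_0).
\]
The vector $\bn_1$ converges in law to its version $\bn_o$ on the tree and has bounded second moments, so its entropy converges too. Also $n_\kappa/N\to\beta_\kappa=\E\bn_o(\kappa,1)$. By Stirling's formula the terms in $\log N$ cancel, and the first claim holds with
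\begin{align}\label{Psi}
\Psi=-H(\bn_o)+\E\sum_{\kappa,l}\log\bn_o(\kappa,l)!+\sum_t\omega_t-\sum_\kappa\big[\beta_\kappa\log\omega_\kappa+(d_\kappa-1)(\beta_\kappa\log\beta_\kappa-\beta_\kappa)\big].
\end{align}

Order the factors at the root randomly. Then
\[
\Big[H(\bn_o)-\E\sum\log\bn_o(\kappa,l)!\Big]-\Big[H(W)-\E\sum\log W_y!\Big]
\]
is the entropy of the marks of the root's own slots, given the ordered list of the $y$'s. Encode the mark in each factor by the conditional law of $X$ given $W$, evaluated at the counts of the other factors. Given $\sigma_o$, the factors at the root form a Poisson process of mass at most $\lambda$. By the Mecke formula the expected code length is at most $\lambda H(X\mid W)$.

Put $\pi_x=\PP(X=x)$, $m_x=\PP(\sigma_o=\cdot\mid X=x)$ and $\beta^0_\kappa=\omega_t\prod_l\pi_{x_l}$. Then $\beta_\kappa=\beta_\kappa^0\psi_t(m_{x_1},\ldots,m_{x_d})$. The law of $W$ has density $|L|$, built from $u_X$, with respect to independent Poisson counts of means $\omega_t\prod_{j\ne l}\pi_{x_j}$. Therefore
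\[
-H(W)+\E\sum_y\log W_y!=\E h(|L|)-\sum_td_t\omega_t+\sum_\kappa\beta_\kappa\big[\log\omega_\kappa+(d_\kappa-1)\log\beta^0_\kappa\big].
\]
Substitution in (\ref{Psi}) gives $\Psi+\lambda H(X\mid W)\ge\E h(|L|)-\sum_\kappa(d_\kappa-1)\beta_\kappa^0h(\beta_\kappa/\beta_\kappa^0)=\cB(u_X)$.
\end{proof}

\subsubsection{Marks from a fixed point}
Let $A_s$ be $A$ with one extra type of arity one for each class $k$, with rate $s$ and weight $1\{\sigma=k\}$. These factors reveal each label with probability $1-e^{-s}$, and they increase $\KL(P_A\|Q)$ by at most $sKN$. Write $T_s$, $\cB_s$ and $\lambda_s$ for the objects attached to $A_s$.

\begin{lem}\label{marks}
Let $Tu_0=u_0$ and $\varepsilon>0$. There are $s\in(0,\varepsilon)$ and a local $X$ on the tree of $A_s$ such that $\cB_s(u_X)-\lambda_sH(X\mid W)\ge\cB(u_0)-\varepsilon$.
\end{lem}
\begin{proof}
Write $u\preceq u'$ if $\int\varphi\,du\le\int\varphi\,du'$ for all continuous convex $\varphi$. Equivalently, there is a martingale coupling of $u$ and $u'$ \cite{strassen}, so an observation with posterior law $u$ can be simulated from one with posterior law $u'$. Now $Tu$ is the posterior law of the root label when each child is observed with posterior law $u$. Thus $T$ preserves $\preceq$.

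\emph{Step 1: if $u\preceq u'=Tu$, then $\cB(u)\le\cB(u')$.} For a nonnegative bilinear form $z$ and independent $\xi,\xi'$, the quantity
\[
\E h(z(\xi,\xi'))-\E h(z(\xi,\E\xi'))-\E h(z(\E\xi,\xi'))+h(z(\E\xi,\E\xi'))
\]
is $z(\E\xi,\E\xi')$ times the mutual information of $\xi$ and $\xi'$ after reweighting by $z$. It is therefore nonnegative. By martingale couplings, $\cH_t$ has increasing differences in each pair of arguments.

Use the intensity $(1-\eta)\mu_u+\eta\mu_{u'}$ in (\ref{L}), and let $u_\eta\succeq u'$ be the resulting posterior law. Adding a branch $y$ multiplies $|L|$ by $\langle L/|L|,g_y\rangle$. The measures $\mu_u$ and $\mu_{u'}$ agree on affine functions of $g_y$. The Poisson derivative formula then gives, with the middle argument in slot $l$,
\begin{align*}
\frac{d}{d\eta}\E h(|L|)&=\sum_{t,l}\omega_t\big[\cH_t(u',\ldots,u_\eta,\ldots,u')-\cH_t(u,\ldots,u_\eta,\ldots,u)\big]\\
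&\ge\sum_{t,l}\omega_t\big[\cH_t(u',\ldots,u')-\cH_t(u,\ldots,u',\ldots,u)\big]\\
&\ge\sum_t\omega_t(d_t-1)\big[\cH_t(u',\ldots,u')-\cH_t(u,\ldots,u)\big].
\end{align*}
Both inequalities use increasing differences. Integration over $\eta\in[0,1]$ proves the claim.

Since $u_0\preceq T_su_0$, the sequence $T_s^nu_0$ increases to a fixed point $u_s$ of $T_s$, and $u_s$ increases with $s$. Step 1 for $A_s$ and data processing give $\cB_s(u_s)\ge\cB_s(u_0)\ge\cB(u_0)$. Choose $s\in(0,\varepsilon)$ at which the monotone function $\chi(s)=\int\|m\|_2^2\,du_s$ is differentiable.

By Kolmogorov's extension theorem, we can attach \emph{messages} $m_v$ to the tree of $A_s$ with two properties. Each $m_v$ is $L/|L|$ computed from the messages of its children. Given the labeled tree to depth $n$, the messages at depth $n$ are independent with laws $m(\sigma_v)u_s(dm)/p_{\sigma_v}$. Let $\cF_n$ be generated by the unlabeled tree to depth $n$ and the messages at depth $n$. Then $m_o=\PP(\sigma_o=\cdot\mid\cF_n)$ for every $n$.

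\emph{Step 2: $m_o$ is a function of the labeled tree.} This property is called endogeny in \cite{ab}. For $v$ of depth $|v|\le n$, let $m^v=\PP(\sigma_o=\cdot\mid\cF_n,\sigma_v)$. It is computed by replacing $m_v$ with $e_{\sigma_v}$, so it depends neither on $n$ nor on $m_v$. We have $u_{s+\eta}\succeq T_{s+\eta}^nu_s$. The latter is the posterior law given $\cF_n$ when each label of depth below $n$ is also revealed with probability $1-e^{-\eta}$. Keep only the event that exactly one label is revealed, and let $\eta\downarrow0$. Orthogonality of martingale increments and Fatou's lemma give
\[
\E\sum_{|v|<n}\|m^v-m_o\|_2^2\le\chi'(s)\qquad\text{for all }n.
\]
So $\E\sum_{|v|=n}\|m^v-m_o\|_2^2\to0$. By the Efron--Stein inequality, this sum bounds the expected variance of $m_o$ given the labeled tree to depth $n$.

\emph{Step 3: discretized messages determine $m_o$.} Split the range of each coordinate into $\{0\}$, an interval $(0,\gamma]$, and finitely many intervals whose endpoints have ratio at most $1+\delta$. This cuts the simplex into cells. Choose $\gamma$ so that the cells with a coordinate in $(0,\gamma]$ have $u_s$-mass at most $\delta$. Let $Y_v$ be the cell of $m_v$, and let $\bar u\preceq u_s$ be the law of $\bar m=\E[m_o\mid Y_o]$. We claim that $u_0\preceq\bar u$ for small $\delta$.

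It suffices to test continuous concave $\varphi$ that vanish at the vertices of the simplex. The homogeneous extension of $\varphi$ is nonnegative and superadditive, hence increasing. On the cells with no coordinate in $(0,\gamma]$ we have $\bar m\le(1+\delta)m_o$. On the others, $\varphi(\bar m)\le\varphi(p)/\min_kp_k$. The event that the root is isolated shows $\int\varphi\,du_s\ge e^{-\lambda_s}\varphi(p)$. So, with $C$ independent of $\varphi$ and $\delta$,
\[
\int\varphi\,d\bar u\le(1+C\delta)\int\varphi\,du_s=(1+C\delta)e^{-s}\int\varphi\,d(Tu_s)\le(1+C\delta)e^{-s}\int\varphi\,du_0 .
\]
This proves the claim. It follows that $T_s^nu_0\preceq T_s^n\bar u\preceq u_s$, so $T_s^n\bar u\to u_s$. Now $T_s^n\bar u$ is the law of the conditional expectation of $m_o$ given the unlabeled tree to depth $n$ and the cells at depth $n$. Convergence of second moments shows that these conditional expectations tend to $m_o$ in $L^2$. Thus $m_o$ and $Y_o$ are functions of the unlabeled tree and $(Y_v)_{v\ne o}$.

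\emph{Step 4: construction of $X$.} Put $X^0_v=Y_v$. Let $X_v^{n+1}$ consist of $Y_v$ and the numbers of child factors of $v$ of each kind $(t,l,(X^n_{v_j})_{j\ne l})$, capped at an integer $q$. By induction, $X^{n+1}_v$ determines $X^n_v$. So for $X=X_o^n$, the pair $(Y_o,W)$ determines $X$, and $H(X\mid W)=H(Y_o\mid W)$. Unless a cap is reached, each of $W$ and $X$ determines the unlabeled tree and the cells at depths $1,\ldots,n$. Let $q\to\infty$ and then $n\to\infty$. Step 3 gives $H(X\mid W)\to0$ and $\PP(\sigma_o=\cdot\mid X)=\E[m_o\mid X]\to m_o$, so $u_X\to u_s$.

By Step 2, $X$ is a function of the labeled tree. It therefore agrees with a local function outside an event of arbitrarily small probability. Both $u_X$ and $H(X\mid W)$ are continuous under this approximation, because $X$ has a fixed finite range.
\end{proof}

\subsubsection{Adding one subject}
Here $A$ is also positive. We use the cavity method \cite{ass}, as in \cite{ckpz,dm}, in a form that allows side information from a second model. Let $A(\zeta)$ be $A$ with rates $\omega_t\zeta^{d_t-1}$, and write $T^\zeta$ and $\cB^\zeta$ for its recursion and functional.

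Let $G[n]$ be the factors on the first $n$ subjects when the Poisson means are $\omega_tw^{d_t-1}\psi_t(\sigma_I)$. It is a sample of $A(nw)$ on $n$ subjects. Let $O$ be the factors of $G[n+1]$ that contain subject $n+1$. The \emph{rule of $A$} is the conditional law of $(\sigma_{n+1},O)$ given $\sigma_{\le n}$.

In the next lemma the labels, $G[n+1]$ and a further variable $\Xi$ may have any joint law. Put $\cF=(G[n],\Xi)$ and $m_i=\PP(\sigma_i=\cdot\mid\cF)$. Let $L(O)$ be the vector (\ref{L}) of $A(\zeta)$, where each factor of $O$ becomes a branch by replacing each subject $i\le n$ with $m_i$. Set $L(O)=p$ if some factor contains $n+1$ twice.

\begin{lem}\label{step}
Let $n\to\infty$ and $nw\to\zeta>0$. Assume:
\begin{description}
\item[(C1)] the empirical distribution of $\sigma_{\le n}$ tends to $p$ in probability;
\item[(C2)] $n^{-2}\sum_{i,j\le n}I(\sigma_i;\sigma_j\mid\cF)\to0$;
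\item[(C3)] the law of $(\sigma_{n+1},O)$ given $(\cF,\sigma_{\le n})$ is within $o(1)$ of the rule of $A$ in expected total variation.
\end{description}
Then the law of $O$ given $\cF$ is within $o(1)$ of $|L(O)|\,Q(dO)$ in the same sense. Given $(\cF,O)$, the posterior of $\sigma_{n+1}$ is $L(O)/|L(O)|+o_P(1)$, and that of $\sigma_j$ for uniform $j\in[n]$ is $m_j+o_P(1)$.
\end{lem}
\begin{proof}
Put $\xi_i^k=1\{\sigma_i=k\}-m_i(k)$. Let $\tilde\xi$ be an independent copy given $\cF$, and put $V_k=n^{-1}\sum_i\xi_i^k\tilde\xi_i^k$. By (C2) and Pinsker's inequality, $\E V_k^2\to0$. For fixed $d$,
\[
n^{-d}\sum_{I\in[n]^d}\E\Big(\E\Big[\prod_l\xi_{i_l}^{k_l}\,\Big|\,\cF\Big]\Big)^2=\E\prod_lV_{k_l}\le\E|V_{k_1}|\to0 .
\]
So for uniform $I$, the posterior of $\sigma_I$ is $\bigotimes_lm_{i_l}+o_P(1)$; compare \cite{bapst}.

By (C3) we may draw $(\sigma_{n+1},O)$ from the rule. Its density with respect to $Q$ is at most $C^{1+|O|}$. Under $Q$, with probability tending to one no factor contains $n+1$ twice, and the other subjects in $O$ are independent and uniform on $[n]$. By (C1), the exponential term of the density tends to that in (\ref{L}). The factorization above now shows that, given $\cF$ and $j$, the density of $(\sigma_{n+1},\sigma_j,O)$ at $(k,k',O)$ is $L(O)(k)\,m_j(k')$ up to an error that vanishes in $L^1$. All three claims follow.
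\end{proof}

Let $F(n,w)$ be the divergence of $G[n]$ from its version with $\psi\equiv1$. Then $F(n+1,w)-F(n,w)=\KL(O\mid G[n])$. This increment is nondecreasing in $n$. Indeed, deleting the factors that contain subject $n$, from both $O$ and the conditioning, can only decrease it, and gives the previous increment by symmetry.

The divergence of new factors is at most their divergence given all labels. So the functions $N^{-1}F(\lfloor aN\rfloor,\vartheta/N)$ have locally Lipschitz subsequential limits $\Phi(a,\vartheta)$ on $(0,\infty)^2$. Work along such a subsequence.

\begin{lem}\label{cavity}
Let $\Phi$ be differentiable at $(a,\vartheta)$, and put $n=\lfloor aN\rfloor$, $w=\vartheta/N$, $\zeta=a\vartheta$. Suppose that the labels and $G[n+1]$ follow the model, that (C1)--(C3) hold, and that $H(\Xi)=o(N)$. Suppose also that the joint law is invariant under permutations of all but the first $o(N)$ subjects. Then any limit in law $U$ of $n^{-1}\sum_{i\le n}\delta_{m_i}$ satisfies $T^\zeta U=U$ almost surely, and
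\[
\E\cB^\zeta(U)\ge\partial_a\Phi-\frac\vartheta a\,\partial_\vartheta\Phi .
\]
\end{lem}
\begin{proof}
By (C1), $U$ has mean $p$. Let $m_i^+$ be the posteriors given $(\cF,O)$, and $U^+$ their empirical law. For bounded continuous $\Upsilon$ and $\varphi$, symmetry gives
\[
\E[\Upsilon(U^+)\varphi(m^+_{n+1})]=\E\Big[\Upsilon(U^+)\int\varphi\,dU^+\Big]+o(1).
\]
By Lemma \ref{step}, the limit of this identity is $\E[\Upsilon(U)\int\varphi\,d(T^\zeta U)]=\E[\Upsilon(U)\int\varphi\,dU]$. Hence $T^\zeta U=U$.

Draw $O^*$ afresh from the rule. The proof of Lemma \ref{step} and the bound on the densities give $\KL(O^*\mid\cF)\to\E h(|L|)$, with $L$ built from $U$. By convexity, $\KL(O^*\mid\cF)\ge F(n+1,w)-F(n,w)$. The increments are monotone, so $\E h(|L|)\ge\partial_a\Phi$.

Next, draw afresh the factors $G^*$ that raise $w$ to $(1+\delta)w$. Then
\begin{align*}
F(n,(1+\delta)w)-F(n,w)+H(\Xi)&\ge\KL(G^*\mid\cF)\\
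&\ge\delta\sum_t(d_t-1)\omega_tw^{d_t-1}\sum_I\E h\big(\E[\psi_t(\sigma_I)\mid\cF]\big).
\end{align*}
The last step uses two facts. Divergence from a product law is superadditive, and a law of mean $z\mu$ has divergence at least $\mu h(z)$ from Poisson$(\mu)$. Divide by $n\delta$, let $N\to\infty$, and then let $\delta\downarrow0$. This gives $\sum_t(d_t-1)\omega_t\zeta^{d_t-1}\E\cH_t(U,\ldots,U)\le(\vartheta/a)\partial_\vartheta\Phi$.
\end{proof}

Condition (C2) is obtained by revealing a few labels, as in \cite{montanari}. For labels in a finite set that are exchangeable jointly with $G[n]$,
\begin{align}\label{pin}
I(\sigma_{q+1};\sigma_{q+2}\mid G[n],\sigma_{\le q})=H(\sigma_{q+1}\mid G[n],\sigma_{\le q})-H(\sigma_{q+2}\mid G[n],\sigma_{\le q+1}).
\end{align}
The right side telescopes. So (C2) holds with $\Xi=\sigma_{\le q}$ for some $q\le\sqrt N$.

\subsubsection{Completion of the proof}
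\begin{proof}[Proof of Lemma \ref{bethe}]
For (1), Lemmas \ref{count} and \ref{marks} give $\liminf N^{-1}\KL(P_A\|Q)\ge f(A)$. For the upper bound, take a subsequence attaining the limit superior, so that this limit is $\Phi(1,1)$. Lemma \ref{cavity} with $\Xi=\sigma_{\le q}$ gives $\frac{d}{da}\Phi(a,\zeta/a)\le f(A(\zeta))$ for almost every $(a,\zeta)$. Since $\Phi(a,\zeta/a)=O(a)$, integration yields $\Phi(1,\zeta)\le f(A(\zeta))$ for almost every $\zeta$. Let $\zeta\to1$. Limits of fixed points are fixed points, so $\Phi(1,1)\le f(A)$.

For (2), put $A_0=A/\cP$. Apply Lemma \ref{marks} to $A_0$ and a maximizing fixed point, obtaining $s<\varepsilon$ and $X$. Add to both $A$ and $A_0$ the factors that reveal the block of a subject at rate $s$. By equitability, the offspring law of a vertex, recorded by blocks, depends only on its block. So the two trees labeled by blocks have the same law. Mark both samples by $X$, using the blocks as labels. The limit law of $\bn_1$ is then the same, and so is $\Psi\ge f(A_0)-\varepsilon$. Lemma \ref{count} and (1) give
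\begin{align}\label{deficit}
\limsup\frac{\Delta_N(A)}N\le f(A)-f(A_0)+(K+1)\varepsilon,\qquad\limsup\frac{\Delta_N(A_0)}N\le(K+1)\varepsilon .
\end{align}
Since $\Delta_N\ge0$, we get $f(A_0)\le f(A)$.

We pass from divergence to distance by Marton's method \cite{marton}. Let $\varphi$ be $1$-Lipschitz, and let $\bar\varphi(\bn)$ be its mean under the uniform law with counts $\bn$. To sample that law, form for each $(\kappa,l)$ the list containing subject $i$ exactly $\bn_i(\kappa,l)$ times. Shuffle these lists independently and read those of one color in parallel. Let $|\bn|$ be their total length. A transposition changes $\varphi$ by at most $4$, so the Azuma--Hoeffding bound gives $\E e^{\eta(\varphi-\bar\varphi)}\le e^{2\eta^2|\bn|}$ under the uniform law. The variational formula for divergence and the Cauchy--Schwarz inequality then give, in either model,
\begin{align}\label{transport}
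|\E\varphi(G)-\E\bar\varphi(\bn)|\le\sqrt{8\,\E|\bn|\,\Delta_N},\qquad \E|\bn|\le(\lambda+s)N .
\end{align}

Replacing one entry of a list changes one factor. Appending an entry to each list of a color, and swapping it with a uniform position, keeps the lists uniform and changes at most $d+1$ factors. Hence $|\bar\varphi(\bn)-\bar\varphi(\bn')|\le C\|\bn-\bn'\|_1$. In both models $(\bn_i)$ is exchangeable, with the same limiting empirical law and bounded second moments. The two sequences can thus be coupled at expected $\ell^1$ distance $o(N)$. So the two values of $\E\bar\varphi(\bn)$ differ by $o(N)$, uniformly in $\varphi$. Combine this with (\ref{deficit}), (\ref{transport}) and Kantorovich duality, and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
The next lemma matches the classes of two models.

\begin{lem}\label{rigid}
Suppose that $\liminf_Nd_N(A,A')=0$. Then $f^*(A)=f^*(A')$. Moreover, there are equitable partitions $\cP$ and $\cP'$ such that $A/\cP$ and $A'/\cP'$ are the same model $A_0$ up to relabeling, and $A\approx A_0\approx A'$.
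\end{lem}
\begin{proof}
In Steps 1--4 both models are finite and positive. We work along a subsequence on which $d_N(A,A')\to0$.

\emph{Step 1: two labelings of one sample.} By positivity, $\log(dP_A/dQ)$ and $\log(dP_{A'}/dQ)$ are Lipschitz in $G$, uniformly in $N$. Hence
\[
\KL(P_A\|P_{A'})+\KL(P_{A'}\|P_A)=(\E_A-\E_{A'})\log\frac{dP_A}{dP_{A'}}=o(N).
\]
Also $\KL(P_A\|Q)-\KL(P_{A'}\|Q)=\KL(P_A\|P_{A'})+(\E_A-\E_{A'})\log(dP_{A'}/dQ)=o(N)$. So $f(A)=f(A')$.

Draw $(\sigma,G)$ from $A$, and then draw $\sigma'$ from the posterior of $A'$ given $G$. The triple is exchangeable. The law of $(\sigma',G)$ has divergence $\KL(P_A\|P_{A'})=o(N)$ from the joint law of labels and factors under $A'$.

Let $\zeta\in(0,1)$ be a point where the locally Lipschitz function $\zeta\mapsto f(A(\zeta))$ is differentiable. Put $n=\lfloor\zeta N\rfloor$ and $w=1/N$. Apply (\ref{pin}) to the pairs $(\sigma_i,\sigma_i')$. This gives $q\le\sqrt N$ such that (C2) holds for both labelings with $\Xi=(\sigma_{\le q},\sigma'_{\le q})$. Condition (C1) is clear for $\sigma$. It holds for $\sigma'$ because a fixed deviation has exponentially small probability under $A'$ and the divergence is $o(N)$.

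To check (C3) for $\sigma'$, consider the label and factors of subject $i+1$ given $(G[i],\sigma'_{\le i},\Xi)$. Let $\delta_i$ be the expected divergence of their law from the rule of $A'$. The chain rule gives
\[
\sum_{i<N}\delta_i\le\KL(P_A\|P_{A'})+H(\Xi)=o(N).
\]
For $i>q$, deleting subject $i$ from the observation and the conditioning shows $\delta_i\ge\delta_{i-1}$, as for the increments of $F$. Hence $\delta_n\le o(N)/(N-n)\to0$, and Pinsker's inequality gives (C3). The same argument applies to $\sigma$ and $A$.

\emph{Step 2: the two predictions agree.} Let $m_i$ and $m'_i$ be the posteriors of $\sigma_i$ and $\sigma_i'$ given $\cF$ under the joint law just constructed. Let $U$ be a limit in law of the empirical distribution of the pairs $(m_i,m_i')$. Let $\Pi$ be the Poisson process of branches with rates $\omega_t\zeta^{d_t-1}$ whose slots carry independent pairs from $U$. Build $L$ from the first components and $A$, and $L'$ from the second components and $A'$.

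Lemma \ref{step} applies to both labelings and describes the same conditional law of $O$. Therefore, for almost every $U$,
\begin{align}\label{same}
|L|=|L'|\quad\text{almost surely}.
\end{align}
The symmetry argument of Lemma \ref{cavity}, applied to pairs, gives
\begin{align}\label{pair}
U\text{ is the law of }(L/|L|,\,L'/|L'|)\text{ after reweighting by }|L| .
\end{align}
By Lemma \ref{bethe}(1), $\Phi(a,\vartheta)=af(A(a\vartheta))$. At $(a,\vartheta)=(\zeta,1)$ the lower bound in Lemma \ref{cavity} is therefore $f(A(\zeta))$. So the first marginal of $U$ is almost surely a maximizing fixed point for $A(\zeta)$. Fix one $U$ with all these properties.

\emph{Step 3: matching the classes.} Let $\mu$ be the intensity of $\Pi$. Each class of $A$ defines a function $y\mapsto g_y(k)$, and so does each class of $A'$. Let $\gamma_1,\ldots,\gamma_{K_0}$ be the distinct functions that occur, up to $\mu$-null sets. Put
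\[
\Lambda_a=e^{-\int(\gamma_a-1)d\mu}\prod_{y\in\Pi}\gamma_a(y),\qquad a\in[K_0].
\]
These random variables are linearly independent. Indeed, suppose that $\sum_a\beta_a\prod_{y\in\Pi}\gamma_a(y)=0$ almost surely. Condition on $|\Pi|=j$ and integrate against $\prod_y\varphi(y)$. This gives $\sum_a\beta_a(\int\gamma_a\varphi\,d\mu)^j=0$ for all $j\ge0$. Choose a bounded $\varphi$ for which the integrals are distinct. The Vandermonde determinant then forces $\beta=0$.

Let $S_a$ and $S_a'$ be the sets of classes of $A$ and $A'$ with function $\gamma_a$. Equation (\ref{same}) reads $\sum_ap(S_a)\Lambda_a=\sum_ap'(S'_a)\Lambda_a$. So $p(S_a)=p'(S_a')>0$ for every $a$, and we obtain partitions $\cP,\cP'$ with matched blocks. By (\ref{pair}), a pair drawn from $U$ has the form
\[
m=\sum_az_a\,p^{S_a},\qquad m'=\sum_az_a\,p'^{S_a'}
\]
with a common vector $z$. The law of $z$ is that of $(p(S_a)\Lambda_a/|L|)_a$ after reweighting. By linear independence, its support spans $\mathbb R^{K_0}$.

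For $k\in S_a$ and $k'\in S_a'$, we have $\psi_t(m_1,\ldots,e_k,\ldots,m_d)=\psi'_t(m'_1,\ldots,e_{k'},\ldots,m'_d)$ for every type, every slot and almost all pairs. Both sides are multilinear in the vectors $z$ of the other slots. Since the support spans, the identity holds for all vectors, and in particular
\[
\psi_t(p^{S_{a_1}},\ldots,e_k,\ldots,p^{S_{a_d}})=\psi'_t(p'^{S'_{a_1}},\ldots,e_{k'},\ldots,p'^{S'_{a_d}}).
\]
Thus both partitions are equitable and $A/\cP=A'/\cP'=:A_0$.

\emph{Step 4: the merging loses nothing.} The law of $z$ is a fixed point for $A_0(\zeta)$. It has the same value of the functional as the first marginal of $U$. So $f(A_0(\zeta))\ge f(A(\zeta))$, and Lemma \ref{bethe}(2) gives equality. Let $\zeta\uparrow1$ along values that produce the same matched partitions. By continuity, $f(A_0)=f(A)=f(A')$. Lemma \ref{bethe}(2) now gives $A\approx A_0\approx A'$ along the full sequence.

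\emph{Step 5: general models.} By (F2), Steps 1--4 apply to $A^{[D]}$ and $A'^{[D]}$ for every $D\ge2$. This gives $f^*(A)=f^*(A')$. One pair of matched partitions occurs for infinitely many $D$. It is equitable for $A$ and $A'$ and gives the same merged model. The equivalences follow from (F2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\cP$ be equitable. Apply Lemma \ref{bethe}(2) to $A^{[D]}$, whose degree bound is uniform in $D$, and let $D\to\infty$. Together with Lemma \ref{rigid}, this shows that
\begin{align}\label{criterion}
A\approx A/\cP\quad\Longleftrightarrow\quad f^*(A/\cP)=f^*(A).
\end{align}
So $A\approx A^\flat$ for any choice of the core, which proves (1).

Suppose that $\liminf d_N(A,A')=0$, and choose any cores. By Lemma \ref{rigid}, $A^\flat$ and $A'^\flat$ have a common merging $A_0$ equivalent to both. Apply the lemma again to $A$ and $A_0$. It gives an equitable merging of $A$ that is equivalent to $A$ and has no more classes than $A_0$. By (\ref{criterion}) and the definition of the core, $A_0$ has at least $K^\flat$ classes. Being a merging of $A^\flat$, it equals $A^\flat$. In the same way it equals $A'^\flat$. Taking $A'=A$ proves that the core is unique.

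If the cores differ, we therefore have $d_N(A,A')>5\varepsilon$ for some $\varepsilon>0$ and all large $N$. By Kantorovich duality, some $1$-Lipschitz statistic has means at least $5\varepsilon N$ apart under the two models. Changing $\varepsilon N$ factors moves it by at most $2\varepsilon N$. By (F3), comparison with the midpoint of the means is the required test. The statement for latent class models follows from Lemma \ref{reduce}.
\end{proof}

\subsection{Proof of Theorem \ref{est}}
\begin{proof}
The algorithm is invariant under permutations, so we may shuffle the subjects. The weights lie in $[1/D,b^D]$, so one factor changes any $\log\cZ$ by $O(D)$. By Lemma \ref{reduce}(1), we may replace $\hat G$ by an exact sample of $A_N^{[D]}$. This changes all log-likelihoods by
\[
O_P\big(D\,(N/D^3+N^{1/2+o(1)})\big)=o_P(N/D).
\]
Each $\cZ$ is a density with respect to $Q$. Let $\cZ_N$ be that of $A_N^{[D]}$.

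For a candidate with $k\le D$ classes, round its weights up to multiples of $1/N$. Replace $p$ by a probability vector $\tilde p\ge(1-k/N)p$ with entries in $N^{-1}\mathbb Z$. The density $\tilde\cZ$ of the rounded factor model satisfies $\cZ\le e^{O(D)}\tilde\cZ$, and rounding moves the model by $o(1)$ in $d_N$. There are at most $D(MD)^D=N^{o(1)}$ weights, so there are $\exp(N^{o(1)})$ rounded models.

Since $\E[\tilde\cZ/\cZ_N]=1$, Markov's inequality and a union bound give $\sup\log(\cZ/\cZ_N)\le\sqrt N$ with probability tending to one. Each class costs $N/D$, so $\PP(\hat K\le K)\to1$.

Next, consider a rounded model $\tilde A$ at distance at least $\varepsilon$ from $A_N^{[D]}$. By duality and (F3), there is an event $E$ such that $\PP(E^c)$ and $P_{\tilde A}(E)$ are at most $4e^{-\gamma N}$. Here $\gamma>0$ does not depend on $\tilde A$ or $D$. Hence
\[
\PP\big(\tilde\cZ\ge e^{-\gamma N/2}\cZ_N\big)\le\PP(E^c)+e^{\gamma N/2}P_{\tilde A}(E)\le8e^{-\gamma N/2}.
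\]
The penalty of $A_N$ is $KN/D=o(N)$. A union bound, (F1) and (F2) therefore give $d_N(\hat A,A)\to0$ in probability, where $\hat A$ and $A$ are the factor models of $\hat\cM$ and $\cM$.

Profiles with at most $K$ classes, allowing empty classes, form a compact set. By (F1), $d_N(\cdot,A)$ is equicontinuous on it. By Theorem \ref{main}, any limit of profiles with $d_N(\cdot,A)\to0$ has core $\cM^\flat$. Such a limit has at least $K^\flat$ nonempty classes, and it equals $\cM^\flat$ if it has exactly $K^\flat$ classes. This proves (1) and (2).

For (3), let $A_N^\flat$ be the model of $\cM^\flat$ with $\alpha$ replaced by $J/N$. Then $d_N(A_N,A^\flat_N)\to0$. If $D^2d_N(A_N,A_N^\flat)\to0$, the first paragraph allows us to use $A_N^\flat$ in place of $A_N$. The same proof then gives $\PP(\hat K\le K^\flat)\to1$.
\end{proof}

\subsection{Proof of Corollary \ref{thresholds}}
\begin{proof}
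Let $A_c$ be the factor model of $\cM_c$, and let $\mathcal I_\cP=\{c>0:A_c\approx A_c/\cP\}$. Setting nonzero entries to zero independently lowers $c$, commutes with merging, and preserves couplings. So $\mathcal I_\cP$ is an initial interval. It is closed in $(0,\infty)$ by (F1). By Theorem \ref{main}, $K^\flat$ is the least number of blocks among the $\cP$ with $c\in\mathcal I_\cP$, and an equitable $\cP$ attains it. With (\ref{criterion}), this gives the threshold statement.

To show that $c_K$ is finite, let $\cP$ have fewer than $K$ blocks. Put $\bar f(A)=\sum_t\omega_t\E h(\psi_t(\sigma_1,\ldots,\sigma_{d_t}))$. Since $\KL(G\mid\sigma)=\KL(P_A\|Q)+I(\sigma;G)$, we have $\bar f-\log K\le f^*\le\bar f$. So $c\in\mathcal I_\cP$ implies $\bar f(A_c)-\bar f(A_c/\cP)\le\log K$.

By (\ref{psi}), this difference is $\alpha$ times the divergence between two laws of a $K\times M$ table. Under the first, $\theta\sim\nu$ and the entries are independent Poisson with means $cp_k\theta(k,r)$. Under the second, each row of $\theta$ is first replaced by its block average. Divide row $k$ by $cp_k$ and let $c\to\infty$. The first law tends to $\nu$. The second tends to a law under which rows in one block are equal, and $\nu$ is not absolutely continuous with respect to it. By lower semicontinuity the divergence tends to infinity, so $\mathcal I_\cP$ is bounded.

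Finally, for small $c$ the tree is subcritical. If $\cP$ is equitable, then $A_c$ and $A_c/\cP$ have the same unlabeled tree. In both, finite tree components have the same limiting frequencies and carry all but a vanishing fraction of the factors. Matching components and using exchangeability gives $A_c\approx A_c/\cP$.
\end{proof}

\end{document}
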